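\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\tD}{\tau_{\mathrm D}}
\newcommand{\dR}{\delta_{\mathrm R}}
\newcommand{\ET}{E_{\mathrm T}}
\newcommand{\ER}{E_{\mathrm R}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Monotone Policies over a Wearing Channel:\\
Two Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor reports on a linear Gaussian process over a channel that degrades with time and use. At each step it may idle, transmit, or renew the channel. The main theorem of Luo, Stamatakis, Simeone, and Pappas makes two claims about the Q-factor of this problem. It is submodular in the age of channel (AoC) and the action, so that the optimal policy is AoC-monotone; and it is submodular in the age of information (AoI) and the idle/transmit choice. We show that both claims are false, so the theorem cannot be proved at full strength. In one example, no AoC-monotone policy is optimal. For processes with spectral radius at least one, we give a necessary and sufficient condition for stabilizability and, under that condition, short proofs of three weaker statements. Renewal has a threshold in the AoC. Some optimal policy is monotone in the AoC at all but finitely many AoI values. Submodularity in the AoI holds from any AoI level above which renewal is not needed.
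\end{abstract}

\section{Introduction}

\subsection{Motivation and Contributions}
In some networked control systems, using a link shortens its life, and repairing it interrupts service. A scheduler must then track two ages: that of the receiver's information (AoI) and that of the channel (AoC). Structural results matter here because they reduce the search for a policy to a search for thresholds.

Luo, Stamatakis, Simeone, and Pappas~\cite{luo} model this situation as a semi-Markov decision process (SMDP). According to their main theorem~\cite[Theorem~2]{luo}, the optimal action moves from idling to transmission to renewal as the channel ages, and the advantage of transmitting over idling grows with the AoI. The first statement underlies their algorithms and is repeated in the survey~\cite{survey}.

Our aim was a simpler proof of that theorem. At full strength this is impossible, because both of its parts are false. We therefore refute it and prove a weaker version. Throughout, the process has spectral radius at least one, which is the regime on which~\cite{luo} concentrates. The contributions are the following.
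\begin{itemize}
\item Theorem~\ref{thm:exist} determines when a finite average cost is achievable and constructs a value function in that case. The condition given in~\cite[Theorem~1]{luo} is not sufficient.
\item Theorem~\ref{thm:false} gives two counterexamples to the main theorem of~\cite{luo}. Both are stabilizable, both use a scalar random walk, and both can be checked by hand.
\item Theorem~\ref{thm:true} is the corrected statement for stabilizable systems. Renewal is of threshold type, and AoC-monotonicity can fail only at finitely many AoI values. Submodularity in the AoI holds from any level above which renewal is not needed. A single identity replaces the four-case analysis of~\cite{luo}.
\end{itemize}
No result of~\cite{luo} is assumed in our proofs.

\subsection{Related Work}
For independent packet losses, threshold transmission rules were obtained in~\cite{leong}, and submodularity of the Q-factor in~\cite{wu}. Stability conditions are known for independent losses~\cite{schenato}, Markov fading~\cite{liu}, and two-state links whose transitions depend on usage~\cite{wang}. None of these models includes renewal downtime. Apart from~\cite{luo}, the nearest work is~\cite{stamatakis}, which treats a finite wearing-channel model in which renewal requires tokens. Its numerical results already show idling returning at high wear, the same pattern that breaks AoC-monotonicity here.

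Several of our tools are borrowed. The renewal threshold is the control-limit argument of replacement theory~\cite{derman}. The principle that waiting pays only while the age penalty is below the optimal average cost appears in~\cite{sun}. The existence proof follows the vanishing-discount method~\cite{sennott}. Monotonicity of the value function comes from the standard induction that is also used in~\cite{luo}. Our identity~\eqref{eq:swap} is an interchange argument that condenses the case analysis of~\cite{luo}.

\section{System Model and Problem Formulation}

\subsection{System Setup}
We use the model of~\cite{luo}.

\subsubsection{Process, sensor, and receiver}
The state and the measurement obey
\[
\mathbf x[k+1]=\bA\mathbf x[k]+\mathbf w[k],\qquad
\mathbf y[k]=\mathbf C\mathbf x[k]+\mathbf v[k],
\]
with independent white Gaussian noises of covariances $\bQ\succeq0$ and $\mathbf R\succ0$. The pair $(\bA,\mathbf C)$ is observable and $(\bA,\sqrt{\bQ})$ is controllable. With $\rho$ denoting the spectral radius, we assume throughout that
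\[
r:=\rho^2(\bA)\ge1 .
\]
The sensor's Kalman filter is in steady state, with error covariance $\bar\bP$. At AoI $\delta\ge1$, the mean-square error (MSE) of the receiver is
\[
f(\delta)=\operatorname{Tr}\bP_\delta,\qquad
\bP_\delta=\bA^\delta\bar\bP(\bA^\top)^\delta+\sum_{j<\delta}\bA^j\bQ(\bA^\top)^j .
\]
Sums and products indexed in this way start at $j=0$.

\begin{lemma}\label{lem:f}
The function $f$ is nondecreasing. There is a constant $a>0$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, such that
\[
f(\delta)\ge a\sum_{j<\delta}r^j,\qquad
f(\delta+k)\le C_\varepsilon(r+\varepsilon)^kf(\delta)
\qquad(\delta\ge1,\ k\ge0).
\]
In particular, $f(1)>0$ and $f(\delta)\to\infty$.
\end{lemma}
\begin{IEEEproof}
The map $\mathbf X\mapsto\bA\mathbf X\bA^\top+\bQ$ preserves order. It sends $\bar\bP$ to the a priori covariance, which dominates $\bar\bP$. Hence $\bP_\delta$ increases with $\delta$. Let $z$ be a unit left eigenvector of $\bA$ for an eigenvalue of maximal modulus. Controllability gives $a:=z^*\bQ z>0$, and $f(\delta)\ge z^*\bP_\delta z$ gives the lower bound. Since $\bQ\preceq\bP_\delta$, we have $f(\delta+k)\le f(\delta)\sum_{j\le k}\|\bA^j\|^2$. The upper bound follows from $\|\bA^j\|^{2/j}\to r$.
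\end{IEEEproof}

\subsubsection{Wearing channel}
The system state is $s=(\tau,\delta)\in\mathbb N^+\times\mathbb N^+$, where $\tau$ is the AoC. A transmission is delivered with probability $\theta(\tau)$, where $\theta$ is nonincreasing with values in $[\theta_{\min},\theta_{\max}]\subseteq[0,1]$. Put $\bar\theta=1-\theta$. Fix integers $\tD,\dR\ge2$ and costs $\ET,\ER\ge0$. The three actions are:
\begin{center}
\begin{tabular}{lcll}
\hline
action $u$ & duration $\ell(u)$ & cost $c(s,u)$ & next state\\
\hline
$0$ (idle) & $1$ & $f(\delta)$ & $(\tau+1,\delta+1)$\\
$1$ (transmit) & $1$ & $f(\delta)+\ET$ & $(\tau+\tD,1)$ if delivered, else $(\tau+\tD,\delta+1)$\\
$2$ (renew) & $\dR$ & $\sum_{j<\dR}f(\delta+j)+\ER$ & $(1,\delta+\dR)$\\
\hline
\end{tabular}
\end{center}
We write $P_ug(s)$ for the expectation of $g$ at the next state. A function of $s$ is \emph{nondecreasing} if it is so in each coordinate.

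\subsection{Problem Formulation}
A policy $\pi$, possibly history dependent and randomized, has average cost
\[
J^\pi(s_0)=\limsup_{T\to\infty}
\frac{\E^\pi\sum_{t<T}c(s_t,u_t)}{\E^\pi\sum_{t<T}\ell(u_t)},
\]
where $t$ counts decision epochs. The system is \emph{stabilizable} if some policy has finite average cost from every state. Bellman's equation for a pair $(\lambda,V)$ is
\begin{equation}\label{eq:bellman}
V(s)=\min_uQ(s,u),\qquad Q(s,u):=c(s,u)-\lambda\ell(u)+P_uV(s).
\end{equation}
Explicitly,
\begin{align*}
Q(\tau,\delta,0)&=f(\delta)-\lambda+V(\tau+1,\delta+1),\\
Q(\tau,\delta,1)&=f(\delta)-\lambda+\ET+\theta(\tau)V(\tau+\tD,1)+\bar\theta(\tau)V(\tau+\tD,\delta+1),\\
Q(\tau,\delta,2)&=\textstyle\sum_{j<\dR}\bigl(f(\delta+j)-\lambda\bigr)+\ER+V(1,\delta+\dR).
\end{align*}
An action attaining the minimum in~\eqref{eq:bellman} is a \emph{minimizer}.

\begin{definition}
A \emph{value function} is a nondecreasing real-valued $V$ that solves~\eqref{eq:bellman} with $\lambda$ equal to the minimal average cost $\lambda^*$.
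\end{definition}

These are the properties asserted for $V$ in~\cite[Theorem~1 and Proposition~1]{luo}. That paper works with the rescaled Q-factor $\lambda+V(s)+(Q(s,u)-V(s))/\ell(u)$. It has the same minimizers as ours and equals $Q+\lambda$ for $u\in\{0,1\}$, so our counterexamples apply to it unchanged.

\section{Main Results}

\subsection{Existence of an Optimal Policy}
We first record two standard facts.

\begin{lemma}\label{lem:mono}
If $g$ is nondecreasing, then so is $P_ug$ for each $u$.
\end{lemma}
\begin{IEEEproof}
Only the dependence of $P_1g$ on $\tau$ needs comment. Raising $\tau$ does not lower $g(\tau+\tD,1)$ or $g(\tau+\tD,\delta+1)$, and it can only move probability from the first to the second, which is the larger.
\end{IEEEproof}

\begin{lemma}\label{lem:verify}
Let $(\lambda,V)$ solve~\eqref{eq:bellman} with $V$ bounded below. A policy that always uses minimizers has $J^\pi\le\lambda$. If also $V(\tau,\delta)\le Cf(\delta)$ for a constant $C$, then every policy has $J^\pi\ge\lambda$.
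\end{lemma}
\begin{IEEEproof}
Summing $V(s_t)\le Q(s_t,u_t)$ gives
\[
V(s_0)\le\E^\pi\sum_{t<T}\bigl(c(s_t,u_t)-\lambda\ell(u_t)\bigr)+\E^\pi V(s_T),
\]
with equality when minimizers are used. Dividing by $\E^\pi\sum_{t<T}\ell(u_t)\ge T$ proves the first claim. For the second, we may assume $J^\pi<\infty$. Then $\sum_{t<T}\E^\pi f(\delta_t)=O(T)$, so $\E^\pi V(s_T)$ is bounded along a subsequence. Divide as before along this subsequence.
\end{IEEEproof}

Consider a round made of one renewal followed by $n$ transmissions. The growth factor of the error over the round, multiplied by the probability that all $n$ transmissions fail, is
\[
\kappa_n:=r^{\dR+n}\prod_{j<n}\bar\theta(1+j\tD).
\]

\begin{theorem}\label{thm:exist}
Let $r\ge1$.
\begin{enumerate}
\item[i.] If $\kappa_n<1$ for some $n\ge1$, there is a value function with $0\le V(\tau,\delta)\le Cf(\delta)$ for a constant $C$. Every policy that always uses its minimizers is optimal.
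\item[ii.] Otherwise, every policy has infinite average cost from every state.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exist}.
\end{IEEEproof}

The condition $r(1-\theta_{\max})<1$ of~\cite[Lemma~3 and Theorem~1]{luo} omits the growth $r^{\dR}$ during downtime. Section~\ref{sec:num} shows that it does not imply stabilizability.

\subsection{Monotonicity Properties}

\begin{definition}
A stationary deterministic policy $\pi$ is \emph{AoC-monotone} if $\pi(\tau,\delta)$ is nondecreasing in $\tau$ for every $\delta$. The Q-factor is \emph{submodular in $(\tau,u)$} on a set of actions if $Q(\tau,\delta,u')-Q(\tau,\delta,u)$ is nonincreasing in $\tau$ for every $\delta$ and all $u'>u$ in that set. Submodularity in $(\delta,u)$ is defined in the same way.
\end{definition}

Theorem~2 of~\cite{luo} consists of two claims.
\begin{itemize}
\item[(C1)] $Q$ is submodular in $(\tau,u)$ on $\{0,1,2\}$, and the optimal policy is AoC-monotone.
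\item[(C2)] $Q$ is submodular in $(\delta,u)$ on $\{0,1\}$.
\end{itemize}

\begin{theorem}\label{thm:false}
Both claims fail for the random walk $\bA=\mathbf C=\bQ=\mathbf R=1$.
\begin{enumerate}
\item[i.] Let $\tD=\dR=2$, $\ET=1$, and $\ER=12$. Let $\theta(\tau)=1$ for $\tau\le3$ and $\theta(\tau)=0$ for $\tau\ge4$. Then no AoC-monotone policy is optimal, whatever the initial state.
\item[ii.] Let $\tD=3$, $\dR=11$, and $\ET=\ER=15$. Let $\theta(1)=1$, $\theta(2)=\theta(3)=\frac12$, and $\theta(\tau)=\frac14$ for $\tau\ge4$. The value function is unique up to an additive constant. With $V(4,1)=0$, its Q-factor takes the following values, with minima in bold:
\[
\begin{array}{c|ccc}
(\tau,\delta)&u=0&u=1&u=2\\ \hline
(1,5)&40&\mathbf{11}&48\\
(2,4)&36&\mathbf{34}&36\\
(2,5)&\mathbf{40}&41&48
\end{array}
\]
Thus the unique minimizer can drop from transmit to idle when either age increases. On $\{0,1\}$, $Q$ is submodular neither in $(\tau,u)$ nor in $(\delta,u)$.
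\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:false}.
\end{IEEEproof}

Both examples have $r(1-\theta_{\max})=\kappa_1=0$, so they satisfy the hypothesis of~\cite{luo} as well as ours. They expose two separate gaps in the proof given there. The induction for (C2) assumes that the minimizers at the successor states lie in $\{0,1\}$, which excludes renewal. Submodularity in $(\tau,u)$ is asserted by analogy, without a derivation.

The latter property also fails for every channel that eventually wears out completely, provided transmission has a cost.

\begin{proposition}
If $r\ge1$, $\ET>0$, and $\theta(\tau)\to0$, then no value function has a Q-factor that is submodular in $(\tau,u)$ on $\{0,1\}$.
\end{proposition}
\begin{IEEEproof}
We have $V(\tau,\delta)\le Q(\tau,\delta,2)$, and the right side does not depend on $\tau$. So $V(\tau,\delta)$ has a finite limit as $\tau\to\infty$, and $Q(\tau,\delta,1)-Q(\tau,\delta,0)\to\ET$. If this difference were nonincreasing in $\tau$, it would be positive everywhere. A policy of minimizers would then never transmit and would have infinite average cost, contradicting Lemma~\ref{lem:verify}.
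\end{IEEEproof}

The following weaker versions of (C1) and (C2) do hold.

\begin{theorem}\label{thm:true}
Let $r\ge1$, suppose $\kappa_n<1$ for some $n\ge1$, and let $V$ be as in Theorem~\ref{thm:exist}.
\begin{enumerate}
\item[i.] The Q-factor~\eqref{eq:bellman} is submodular in $(\tau,u)$ on $\{0,2\}$ and on $\{1,2\}$. If renewal is a minimizer at $(\tau,\delta)$, it is a minimizer at $(\tau',\delta)$ for all $\tau'\ge\tau$.
\item[ii.] If $f(\delta+1)>\lambda^*$, idling is not a minimizer at any $(\tau,\delta)$. The optimal policy that selects the largest minimizer is therefore nondecreasing in $\tau$ at each such $\delta$, and hence at all but finitely many $\delta$.
\item[iii.] Let $\delta_0\ge1$, and suppose that every state with $\delta>\delta_0$ has a minimizer in $\{0,1\}$. Then $Q$ is submodular in $(\delta,u)$ on $\{0,1\}$ over the range $\delta\ge\delta_0$. In particular, (C2) holds if renewal is never the only minimizer.
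\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:true}.
\end{IEEEproof}

The range in part~iii cannot be enlarged in general. By the formulas in Appendix~\ref{app:false}, the system of Theorem~\ref{thm:false}(ii) satisfies the hypothesis with $\delta_0=5$, and submodularity fails there between $\delta=4$ and $\delta=5$.

\subsection{Consequences for Structure-Aware Algorithms}
The policy iteration of~\cite{luo} applies two pruning rules as it scans increasing values of $\tau$. The first keeps renewing once renewal has been selected. By Theorem~\ref{thm:true}(i), every stabilizable system has an optimal policy that obeys this rule. The second discards idling once transmission has been selected. By Theorem~\ref{thm:true}(ii), the same policy obeys it wherever $f(\delta+1)>\lambda^*$. Imposing both rules at every AoI confines the search to AoC-monotone policies, and by Theorem~\ref{thm:false}(i) this can exclude all optimal policies.

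\section{Numerical Example}\label{sec:num}
We apply Theorem~\ref{thm:exist} to the system simulated in~\cite[Sec.~IV]{luo} with decay rate $0.05$. There $r=1.21$, $\tD=15$, $\dR=30$, and $\theta(\tau)=0.99e^{-0.05\tau}$, so $r(1-\theta_{\max})=0.0121<1$.

The ratios $\kappa_{j+1}/\kappa_j=r\bar\theta(1+15j)$ increase with $j$. For $j=0,1,2,3$ they are approximately $0.0705$, $0.672$, $0.956$, and $1.090$. Since $\kappa_0=1.21^{30}\approx304.5$,
\[
\min_n\kappa_n=\kappa_3\approx13.8>1 .
\]
Every policy for this system therefore has infinite average cost. The policies reported in~\cite{luo} are computed with both ages truncated at $100$, which makes the cost bounded.

\section{Conclusions}
Neither part of the monotonicity theorem of~\cite{luo} holds in general. For stabilizable systems with $\rho(\bA)\ge1$, renewal has a threshold in the AoC, and idling is confined to AoI values with $f(\delta+1)\le\lambda^*$. Within that range, the choice between idling and transmitting need not be monotone in either age.

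\appendices

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

\emph{Part i.} Fix $n$ with $\kappa_n<1$. Put $N=\dR+n$, $L=1+n\tD$, and $p=\prod_{j<n}\bar\theta(1+j\tD)$. Choose $\varepsilon>0$ with $(r+\varepsilon)^Np<1$.

Starting from $(\tau,\delta)$, repeat the round ``renew, then transmit $n$ times'' until the first delivery. Round $m=0,1,\dots$ is reached with probability $p^m$ and costs at most $Nf(\delta+(m+1)N)+\ER+n\ET$. By Lemma~\ref{lem:f}, the expected total cost is at most $Bf(\delta)$ for a constant $B$. The delivery leads to a state $(\tau',1)$ with $\tau'\le L$.

For $\beta\in(0,1)$, define the finite-horizon discounted costs by $V^0_\beta=0$ and
\[
V_\beta^{m+1}(s)=\min_u\bigl[c(s,u)+\beta^{\ell(u)}P_uV^m_\beta(s)\bigr].
\]
They are nondecreasing in $m$ and, by Lemma~\ref{lem:mono}, in $s$. Following the rounds until the first delivery and acting optimally afterwards gives
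\[
V^m_\beta(\tau,\delta)\le Bf(\delta)+\beta V^m_\beta(L,1).
\]
Apply this first at $(L,1)$ and then at a general state. It follows that $V_\beta=\lim_mV_\beta^m$ is finite and nondecreasing, solves the discounted Bellman equation, and satisfies
\begin{equation}\label{eq:disc}
(1-\beta)V_\beta(L,1)\le Bf(1),\qquad
V_\beta(\tau,\delta)\le Bf(\delta)+V_\beta(L,1).
\end{equation}

Next, $V_\beta(\tau,1)\ge\beta V_\beta(\tau+1,1)$ for every $\tau$. If idling or transmitting is optimal at $(\tau,1)$, this holds because every successor dominates $(\tau+1,1)$. If renewal is optimal, it holds because renewal has the same value at $(\tau+1,1)$. Thus $V_\beta(1,1)\ge\beta^{L-1}V_\beta(L,1)$, and~\eqref{eq:disc} gives
\[
0\le h_\beta(\tau,\delta):=V_\beta(\tau,\delta)-V_\beta(1,1)
\le Bf(\delta)+(1-\beta^{L-1})V_\beta(L,1)\le LBf(\delta).
\]
By a diagonal argument, there is a sequence $\beta\uparrow1$ along which $h_\beta\to V$ pointwise and $(1-\beta)V_\beta(1,1)\to\lambda$. Each action has at most two successors, so we may pass to the limit in
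\[
h_\beta(s)=\min_u\bigl[c(s,u)-(1-\beta^{\ell(u)})V_\beta(1,1)+\beta^{\ell(u)}P_uh_\beta(s)\bigr].
\]
This yields~\eqref{eq:bellman}, with $V$ nondecreasing and $0\le V\le LBf$. Lemma~\ref{lem:verify} completes the proof.

\emph{Part ii.} Now $\kappa_n\ge1$ for all $n\ge0$. Take any finite sequence of actions, started in any state. Let $m$ be its duration in slots and $p$ the probability that all its transmissions fail. We claim that
\begin{equation}\label{eq:fail}
pr^m\ge r^{-\dR}.
\end{equation}
Cut the sequence after each renewal. Within a piece, transmission number $j=0,1,\dots$ occurs at an AoC of at least $1+j\tD$. A piece with $n$ transmissions therefore contributes to $pr^m$ a factor of at least $\kappa_n$ if it ends with a renewal, and at least $\kappa_nr^{-\dR}$ otherwise. Only the last piece can be of the second kind, which proves~\eqref{eq:fail}.

Fix a policy. Condition on its randomization and on the history up to a delivery at an epoch $j<t$. The later actions are then determined until the next delivery. If there is none before epoch $t$, then $\delta_t=m+1$, where $m$ is the duration of these actions, and $f(\delta_t)\ge ar^m$. The events ``the last delivery before $t$ occurs at $j$'' are disjoint, so~\eqref{eq:fail} gives
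\[
\E f(\delta_t)\ge ar^{-\dR}\,\E M_t,
\]
where $M_t$ counts the deliveries before epoch $t$. If $\E M_t\to\infty$, then $\E f(\delta_t)\to\infty$. Otherwise there are almost surely finitely many deliveries, so $\delta_t\to\infty$, and Fatou's lemma gives the same conclusion. Since $c\ge f$ and $\ell\le\dR$, the average cost is infinite.

\section{Proof of Theorem~\ref{thm:false}}\label{app:false}
For the random walk, $f(\delta)=\delta+\bar\bP$. Subtracting $\bar\bP$ from both $f$ and $\lambda$ changes neither $Q$ nor the ranking of policies, so we take $f(\delta)=\delta$.

\emph{Part i.} The cycle
\[
(1,4)\xrightarrow{\text{transmit}}(3,1)\xrightarrow{\text{transmit}}(5,1)
\xrightarrow{\text{idle}}(6,2)\xrightarrow{\text{renew}}(1,4)
\]
costs $5+2+1+17=25$ and lasts $5$ slots. It can be entered from any state by renewing and then transmitting. Hence $\lambda^*\le5$.

Let $\pi$ be AoC-monotone. We show that $J^\pi>5$. The trajectory is deterministic, and we may assume that it has infinitely many deliveries, since otherwise $J^\pi=\infty$. Each delivery leads to $(3,1)$, $(4,1)$, or $(5,1)$, so the trajectory is eventually periodic. Between consecutive renewals there are at most two deliveries. If there are two, they occur in consecutive slots, at AoC $1$ and $3$.

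Cut the periodic part after each delivery that is the last one before a renewal. Every resulting block starts at some $(\tau,1)$ with $\tau\ge3$, contains a renewal, and has one or two deliveries. Define its \emph{excess} as its cost minus $5$ times its duration. It suffices to show that every block has positive excess.

Suppose the first delivery occurs in slot $n$ of the block. The estimation costs of these $n$ slots contribute $\sum_{j=1}^n(j-5)\ge-10$ to the excess, with equality only for $n\in\{4,5\}$. A block with one delivery thus has excess at least $-10+1+12=3$.

A block with two deliveries has one further slot, at AoI $1$, so its excess is at least $-10-4+2+12=0$. Equality requires $n\in\{4,5\}$, exactly one renewal, and no failed transmission. The second delivery shows that $\pi(3,1)=1$, so by monotonicity the block does not begin by idling. If it begins with a transmission, that transmission fails, by the choice of the cuts. If it begins with its only renewal, the delivery at AoC $1$ follows at once and $n=3$. So equality is impossible.

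\emph{Part ii.} We first exhibit a solution of~\eqref{eq:bellman}. Let $\lambda=9$ and
\begin{align*}
V(\tau,\delta)&=v(\delta):=\min\{12\delta-12,\ 4\delta+36\}\qquad(\tau\ge4),\\
V(3,\delta)&=\min\{12\delta-12,\ 7\delta+6,\ 3\delta+26\},\\
V(2,\delta)&=\min\{V(3,\delta),\ \delta-9+V(3,\delta+1)\},\\
V(1,\delta)&=\min\{12\delta-12,\ \delta+6\}.
\end{align*}
Since $V(1,\delta+11)=\delta+17$ and $v(1)=0$, we have
\begin{align*}
Q(\tau,\delta,2)&=(11\delta-44)+15+(\delta+17)=12\delta-12,\\
Q(\tau,\delta,1)&=\delta+6+\bar\theta(\tau)v(\delta+1)=
\begin{cases}
\delta+6,&\tau=1,\\
\min\{7\delta+6,\ 3\delta+26\},&\tau=2,3,\\
\min\{10\delta+6,\ 4\delta+36\},&\tau\ge4,
\end{cases}\\
Q(\tau,\delta,0)&=\min\{13\delta-9,\ 5\delta+31\}\qquad(\tau\ge3).
\end{align*}
Each of $10\delta+6$, $13\delta-9$, and $5\delta+31$ is at least $12\delta-12$ for $\delta\le5$, and at least $4\delta+36$ for $\delta\ge5$. Each is therefore at least $v(\delta)\ge V(3,\delta)$, which verifies~\eqref{eq:bellman} for $\tau\ge3$. For $\tau=2$ the equation holds by definition. For $\tau=1$ it holds because $Q(1,1,0)=4>V(1,1)$ and, for $\delta\ge2$,
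\[
Q(1,\delta,0)\ge\delta-9+V(2,3)=\delta+15>V(1,\delta).
\]
As $0\le V\le12\delta$, Lemma~\ref{lem:verify} gives $\lambda^*=9$. The table in the theorem follows from $V(3,5)=41$ and $V(3,6)=V(2,6)=44$.

A value function exists by Theorem~\ref{thm:exist}. Let $V'$ be any value function, normalized by $V'(4,1)=0$. We show that $V'=V$. For $\delta\ge10$, idling has a cost above $\lambda^*$ and leads to a dominating state, so it is not a minimizer. The same is true of renewal at $(1,\delta)$. Hence $V'(1,\delta)=\delta+6$ for $\delta\ge10$, and the Q-factor of renewal is again $12\delta-12$. For $\tau\ge4$ we obtain $0\le V'(\tau,\delta)\le12\delta-12$, and in particular $V'(\tau,1)=0$.

Put $e(\delta)=\sup_{\tau\ge4}|V'(\tau,\delta)-v(\delta)|\le12\delta$. Comparing the two Bellman equations gives $e(\delta)\le e(\delta+1)$ for all $\delta$. For $\delta\ge10$, idling can be omitted from both, so $e(\delta)\le\frac34e(\delta+1)$. Iterating gives $e\equiv0$. Equation~\eqref{eq:bellman} then determines $V'$ at $\tau=3,2,1$ in turn, so $V'=V$.

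\section{Proof of Theorem~\ref{thm:true}}\label{app:true}

\emph{Part i.} By Lemma~\ref{lem:mono}, $Q(\tau,\delta,0)$ and $Q(\tau,\delta,1)$ are nondecreasing in $\tau$, whereas $Q(\tau,\delta,2)$ does not depend on $\tau$.

\emph{Part ii.} Each $Q(\tau,\delta,u)-f(\delta)$ is nondecreasing in $\delta$, and hence so is $V(\tau,\delta)-f(\delta)$. If $f(\delta+1)>\lambda^*$, then
\[
Q(\tau,\delta,0)\ge f(\delta)-\lambda^*+V(\tau,\delta+1)
\ge f(\delta+1)-\lambda^*+V(\tau,\delta)>V(\tau,\delta).
\]
Only the actions $1$ and $2$ remain, and part~i orders them. Since $f\to\infty$, the condition excludes only finitely many $\delta$.

\emph{Part iii.} Let $U(s)=Q(s,0)-Q(s,1)$. We must show that $U(\tau,\cdot)$ is nondecreasing on $[\delta_0,\infty)$. Write $\doteq$ for equality up to a term that does not depend on $\delta$. Then
\begin{equation}\label{eq:U}
U(\tau,\delta)\doteq V(\tau+1,\delta+1)-\bar\theta(\tau)V(\tau+\tD,\delta+1).
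\end{equation}
At states with AoI above $\delta_0$, the hypothesis gives
\[
V(s)=Q(s,1)+\min\{U(s),0\}=Q(s,0)-\max\{U(s),0\}.
\]
Use the first form for the first term of~\eqref{eq:U} and the second form for the second term. This compares ``idle, then transmit'' with ``transmit, then idle,'' and both lead to $(\tau+\tD+1,\delta+2)$ when the transmission fails. For $\delta\ge\delta_0$ we get
\begin{equation}\label{eq:swap}
\begin{split}
U(\tau,\delta)\doteq{}&\theta(\tau)f(\delta+1)
+\bigl(\theta(\tau)-\theta(\tau+1)\bigr)V(\tau+\tD+1,\delta+2)\\
&+\min\{U(\tau+1,\delta+1),0\}
+\bar\theta(\tau)\max\{U(\tau+\tD,\delta+1),0\}.
\end{split}
\end{equation}
All coefficients are nonnegative. So if $m\ge\delta_0$ and every $U(\tau,\cdot)$ is nondecreasing on $[m+1,\infty)$, then every $U(\tau,\cdot)$ is nondecreasing on $[m,\infty)$.

It remains to start this downward induction. Choose $m>\delta_0$ with $f(m+1)>\lambda^*$. By part~ii and the hypothesis, transmission is a minimizer whenever $\delta\ge m$. Put $p_k(\tau)=\prod_{j<k}\bar\theta(\tau+j\tD)$. For such $\delta$, iterating~\eqref{eq:bellman} gives
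\[
V(\tau,\delta)=\sum_{k<K}p_k(\tau)\bigl(f(\delta+k)+b_k(\tau)\bigr)
+p_K(\tau)V(\tau+K\tD,\delta+K).
\]
Here $b_k(\tau)=\ET-\lambda^*+\theta(\tau+k\tD)V(\tau+(k+1)\tD,1)$ is bounded and does not depend on $\delta$. Since $V\ge0$ and $f\to\infty$, the series $\sum_kp_k(\tau)f(\delta+k)$ converges. Since $V\le Cf$, the remainder tends to zero. Thus $V(\tau,\delta)\doteq\sum_kp_k(\tau)f(\delta+k)$ for $\delta\ge m$, and~\eqref{eq:U} becomes
\[
U(\tau,\delta)\doteq\sum_{k\ge0}\bigl(p_k(\tau+1)-p_{k+1}(\tau)\bigr)f(\delta+1+k).
\]
This is nondecreasing in $\delta$, because $p_k(\tau+1)\ge p_k(\tau)\ge p_{k+1}(\tau)$. The proof is complete.

\emph{Remark:} The four cases in~\cite{luo} treat value iteration with the actions $\{0,1\}$ only. In that setting, \eqref{eq:swap} is the entire induction step. Let $V^0=0$, and let $U^{n}$ be formed from the iterate $V^{n-1}$. Then~\eqref{eq:swap} holds for all $\delta$, with $U^{n+1}$ on the left and $U^n$, $V^{n-1}$ on the right. The iterates $V^n$ are nondecreasing by Lemma~\ref{lem:mono}, and $U^1=-\ET$, so every $U^n$ is nondecreasing in $\delta$.

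\end{document}
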